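# Optimal Fidelity of Entanglement in the Holevo Barycenter of Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Holevo barycenter of a quantum channel is the average output shared by all ensembles that attain its Holevo capacity. For a product of channels it need not be a product state. We ask how closely a subsystem of it can approach a pure entangled state when the remaining outputs comprise $m$ qubits in total. For a maximally entangled state of Schmidt rank $R$ and sufficiently small infidelity $\eta$, the least possible $m$ is of order $\eta^{-2/3}\log(R/\eta)$, and this order is attained by the tensor square of one channel. A shared classical bit needs only order $\log(1/\eta)$. For a fixed entangled stabilizer state the answer is of order $\eta^{-w/(w+1)}\log(1/\eta)$, where $w$ is the least number such that stabilizers acting on at most $w$ parties generate the stabilizer group. For every other entangled pure state we obtain upper and lower bounds of this form, possibly with different $w$. The lower bounds hold for all finite-dimensional channels. The constructions are probabilistic, and their input dimensions are finite but not estimated.

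## I. Introduction

The Holevo capacity of a quantum channel is the rate of classical communication achievable with codewords that are not entangled across channel uses [1]. By the work of Shor and Hastings, it is not additive under tensor products [2,3]. Wang recently showed that the violation can be proportional to the number of output qubits. He also showed that the one-use capacity can tend to zero while the two-use capacity diverges [4].

All ensembles attaining the Holevo capacity have the same average output [5], the *Holevo barycenter*. Additivity forces the barycenter of a product channel to be the product of the individual barycenters [6]. Chakraborty, Mancini, Rossetti and Winter proved that this can fail for non-additive channels [7], using the direct sums of Fukuda and Wolf [8]. Das subsequently used direct sums to find channels whose capacity is attained at no finite block length, and studied the local form of optimal average outputs for long blocks [9].

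In the examples of Ref. [7] the barycenter is a mixture of product states, correlated through the labels of the summands. Such classical correlations can be made almost perfect with small outputs, since block weights depend exponentially on capacities. Entanglement faces an obstacle. A channel that delivers half of a perfect Bell pair transmits a qubit noiselessly, and the sender profits from using that qubit to carry a message, which destroys the pair in the average. To discourage her, the channel must inspect the qubit, and inspection disturbs it. This suggests a trade-off between the fidelity of entanglement in the barycenter and the size of the output.

In the present work, we determine this trade-off up to constant factors. Let $m(\psi,\eta)$ be the least number of additional output qubits with which the barycenter of a product channel can contain $\psi$ with fidelity $1-\eta$. For the maximally entangled state $\Phi_R$ of Schmidt rank $R\ge2$, and $\eta$ below an absolute constant, we prove
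$$
m(\Phi_R,\eta)=\Theta\big(\eta^{-2/3}\log(R/\eta)\big),\tag{1}
$$
with absolute implied constants. The best infidelity of a Bell pair is therefore $\Theta((\log m/m)^{3/2})$, against an error of $2^{-\Theta(m)}$ for a shared classical bit. For a fixed entangled stabilizer state, the exponent is set by the locality of the stabilizer generators. In particular, it is $n/(n+1)$ for the GHZ state of $n$ parties.

Both directions reduce to a spectral problem: how large a gap can a Hamiltonian on the additional outputs give to an input that delivers $\psi$? Our lower bound on $m$ is reminiscent of the Wigner–Araki–Yanase theorem [10], although it involves no conservation law. The matching construction uses a second-order transition, in the spirit of perturbative gadgets [11].

## II. The Holevo Barycenter and the Fidelity Problem

All spaces are finite-dimensional, and logarithms are to base two. We write $H$ for the von Neumann entropy, $D$ for the relative entropy and $\pi$ for a maximally mixed state. A unit vector and its projector share a symbol. Positive constants $c,C$ may change from line to line.

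Let a channel have Holevo capacity $\chi$ and barycenter $\Omega$. Every output $\omega$ satisfies $D(\omega\|\Omega)\le\chi$ [5]. Averaging, every ensemble with Holevo information $I$ and average output $\bar\omega$ satisfies
$$
I+D(\bar\omega\|\Omega)\le\chi .\tag{2}
$$

Let $\psi$ be a pure state on $Q=Q_1\cdots Q_n$, with $n\ge2$. Consider channels $\mathcal N_i$ with arbitrary inputs and with outputs $Q_iS_i$. We define $m(\psi,\eta)$ as the least value of $m=\log\dim(S_1\cdots S_n)$ for which the barycenter $\Omega$ of $\mathcal N_1\otimes\cdots\otimes\mathcal N_n$ can satisfy
$$
\langle\psi|\Omega_Q|\psi\rangle\ge1-\eta .
$$
This also covers the extraction of $\psi$ from a barycenter by local channels. Dilating those channels gives the above form and adds at most $\log\dim Q$ output qubits.

We collect four standard facts. First, for a classical message $X$,
$$
I(X:QS)\le I(X:S)+2H(Q).\tag{3}
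$$
Second, if a state $\rho$ in dimension $d$ has fidelity at least $1-x$ with a pure state, Fano's inequality gives
$$
H(\rho)\le x\log(d/\epsilon)+2\epsilon\qquad(0<\epsilon\le\tfrac12).\tag{4}
$$
Third, quantum expanders of constant degree exist in every dimension [12]. Thus there is an absolute $q$ such that, for every $R$, some unitaries $U_1,\dots,U_q$ on $\mathbb C^R$ satisfy
$$
M=\frac1q\sum_jU_j\otimes\bar U_j,\qquad \|M-\Phi_R\|\le\frac12 .\tag{5}
$$
We close the list under adjoints and complex conjugation, so that $M$ is Hermitian and invariant under the swap.

Fourth, for Hermitian contractions $X_i$,
$$
1+X_1\otimes\cdots\otimes X_n=2^{1-n}\sum_{\substack{s_i=\pm1\\ s_1\cdots s_n=1}}\ \bigotimes_i(1+s_iX_i).\tag{6}
$$
So a bounded real combination of boundedly many products of Hermitian contractions becomes, after adding a multiple of the identity, a sum of boundedly many products of operators between $0$ and $1$.

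## III. Hiding Pairs of Quantum Channels

The *deficit* of a state $\omega$ in dimension $d$ is $\mathsf d(\omega)=\log d-H(\omega)$. We need channels that produce a large deficit with one designated partner and almost none otherwise.

The construction uses the conjugate pairs of Hayden and Winter [13] and Gaussian matrices, as in Ref. [14]. It follows the tensorization strategy of Collins, Youn and Wang [15,4]. We additionally need exponentially small errors that remain small in the presence of a matched pair, so we give a full proof.

**Lemma 1.** *Fix $n\ge2$ and $J\ge1$. There is a constant $C$ such that, for every $G\ge1$, there are channels $\Gamma_j^\pm$, $j=1,\dots,J$, with a common output space of at most $CG$ qubits and the following properties.*

*(i) The largest output deficit $a_j$ of $\Gamma_j^+\otimes\Gamma_j^-$ is at least $G$.*

*(ii) Take a tensor product of at most $n$ of these channels in which no index $j$ occurs more than twice. Call a factor $\Gamma_j^\pm$ unmatched if $\Gamma_j^\mp$ is absent. For every input, discarding the output of an unmatched factor lowers the deficit by at most $2^{-G}$.*

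*Proof.* Let $k\ge16$ be a power of two and $u$ a positive integer, both chosen at the end. Let $N\to\infty$ through even integers.

Take independent $N\times N$ matrices $g_1,\dots,g_k$ with independent complex Gaussian entries of variance $1/N$, and put $\Sigma=k^{-1}\sum_ag_a^*g_a$. Let $\mathcal E$ be the channel with output $\mathbb C^k$ and adjoint
$$
\mathcal E^*(X)=\Sigma^{-1/2}\Big(\frac1k\sum_{a,b}X_{ab}\,g_a^*g_b\Big)\Sigma^{-1/2}.
$$
Let $\hat\Gamma_j^+$ be the tensor product of $ku$ independent samples of $\mathcal E$, independently for each $j$. Let $\hat\Gamma_j^-$ be its complex conjugate.

A product of hatted channels as in (ii) splits into at most $nku$ independent blocks. Up to conjugation, each block is $\mathcal E$, $\mathcal E\otimes\mathcal E$ or $\mathcal E\otimes\bar{\mathcal E}$. Let $\sigma$ be the product state that is maximally mixed on blocks of the first two kinds and proportional to $(k+2)\pi+2\Phi_k$ on the third. We claim that, with probability tending to one, every output $\omega$ of every such product obeys
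$$
\operatorname{tr}\big[(\sigma^{-1/4}\omega\sigma^{-1/4})^2\big]\le2^{c_1nu},\tag{7}
$$
where $c_1$ is an absolute positive integer.

*A moment bound.* Write $\|Y\|_*=(\mathbb E\|Y\|^N)^{1/N}$. Standard estimates give $\|g_a\|_*\le C$, and $\|\Sigma^{-1}\|\le2$ with probability tending to one [16].

Let $(w_\nu)$ be one of the families $(g_a)$, $(g_a^*)$, $(g_a^*g_b')$, or its conjugate, where $g'$ is an independent copy of $g$. Let $x_\nu$ be random matrices of size polynomial in $N$, independent of that family. For large $N$,
$$
\Big\|\sum_\nu x_\nu\otimes w_\nu\Big\|_*\le C\Big(\sum_\nu\|x_\nu\|_*^2\Big)^{1/2}.\tag{8}
$$
For scalar coefficients, the first two cases follow from Gaussian invariance. The third follows by conditioning on $g$: for fixed matrices $y_b$, the sum $\sum_by_bg_b'$ has the law of $(\sum_by_by_b^*)^{1/2}g_1'$.

For matrix coefficients, condition on the $x_\nu$ and expand the trace of the $N$th power of the modulus, as in Ref. [17]. All mixed trace moments of the $w_\nu$ and their adjoints are nonnegative. We may therefore replace $x_\nu$ by $\|x_\nu\|$ at the cost of a dimension factor, whose $N$th root tends to one. Minkowski's inequality then gives (8).

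*One block.* Decompose the output observables of a block as $\bigoplus_\alpha\mathsf H_\alpha$. Here $\alpha$ is a subset of its tensor factors, and $\mathsf H_\alpha$ consists of the matrices that act as the identity outside $\alpha$ and have zero partial trace over each factor in $\alpha$. Give $\mathsf H_\alpha$ the Hilbert norm $|X|^2=\operatorname{tr}\pi X^*X$. When $\alpha$ contains both factors of $\mathcal E\otimes\bar{\mathcal E}$, add $k^{-1}|\operatorname{tr}\Phi_kX|^2$ to this expression.

Let $\mathcal T_\alpha$ be the adjoint channel on the factors in $\alpha$, with the matrices $\Sigma^{-1/2}$ omitted. Let $\mathcal R$ be an independent random linear map from a Hilbert space to matrices of polynomial size, with $\|\mathcal R(x)\|_*\le|x|$. We show that, for $\alpha\neq\emptyset$,
$$
\|(\mathcal T_\alpha\otimes\mathcal R)(X)\|_*\le Ck^{-1/2}|X|.\tag{9}
$$

Expand in Wick-ordered polynomials. A Wick-ordered term of degree $d\le4$ equals $d^{d/2}$ times the conditional expectation of its decoupled version, given $g=d^{-1/2}\sum_ig^{(i)}$. In the decoupled version, the $d$ factors come from independent copies $g^{(i)}$. By Jensen's inequality, we may thus decouple each term at a constant cost.

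Contractions within one tensor factor vanish, because the partial traces do. For $|\alpha|=1$, Eq. (8) now gives (9) directly. For $|\alpha|=2$ in a conjugate block, the polynomial is
$$
k^{-2}\sum_{a,b,c,d}(g_a^*g_b\otimes\bar g_c^{\,*}\bar g_d)\otimes\mathcal R(x_{abcd}),\qquad \sum|x_{abcd}|^2\le k^2|X|^2 .
$$
Its Wick expansion has three kinds of terms.

- The uncontracted term is at most $Ck^{-1}|X|$, by two applications of (8).
- A single contraction sets $a=c$ or $b=d$ and produces the projector $\mathbb E\,g\otimes\bar g=\Phi_N$ as a left or right factor. Summing over the contracted index increases the $\ell_2$ norm of the coefficients by at most $\sqrt k$. These terms are at most $Ck^{-1/2}|X|$.
- The double contraction is $\Phi_N\otimes\mathcal R(k^{-2}\sum_{a,b}x_{abab})$. It is at most $k^{-1/2}|X|$, by the term added to the norm.

For $\mathcal E\otimes\mathcal E$, the uncontracted term has the same bound. Every contraction across the two factors produces the swap divided by $N$, and is negligible. This proves (9).

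*All blocks.* Iterate (9). On a tensor product of spaces $\mathsf H_\alpha$ with $p\ge1$ nonempty sets $\alpha$, the product of the maps $\mathcal T_\alpha$ is bounded by $(Ck^{-1/2})^p$ in the norm $\|\cdot\|_*$. These spaces do not depend on $N$. Markov's inequality on a fixed $\frac12$-net therefore gives the same bound in operator norm, up to a factor $4$, with probability tending to one. Restoring the matrices $\Sigma^{-1/2}$ costs at most $4^p$.

Summing over the components of $X$ by Cauchy–Schwarz, we obtain, for every output $\omega$,
$$
|\operatorname{tr}\omega X|^2\le(1+C/k)^{nku}|X|^2 .
$$
On a conjugate block,
$$
|X|^2\le(1+\tfrac2k)\operatorname{tr}\pi X^*X+\tfrac2k|\operatorname{tr}\Phi_kX|^2\le(1+\tfrac4k)\operatorname{tr}X^*\sigma^{1/2}X\sigma^{1/2}.
$$
On the other blocks, $|X|^2=\operatorname{tr}X^*\sigma^{1/2}X\sigma^{1/2}$. Inequalities between Hilbert norms tensorize, so the choice $X=\sigma^{-1/2}\omega\sigma^{-1/2}$ proves (7). Fix a realization for which it holds.

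*Hashing.* Each hatted channel has $\ell=ku\log k$ output qubits. Apply to them a uniformly random element of a unitary 2-design with at most $2^{5\ell}$ elements [18]. Append its label to the output, and discard $\lambda=c_1nu$ of the qubits. This defines $\Gamma_j^\pm$.

Let $B$ be the hatted output of an unmatched factor and $B'$ the other hatted outputs, so that $\sigma=\pi_B\otimes\sigma_{B'}$. The decoupling theorem [19] bounds the trace-norm distance of the hashed state from $\pi\otimes\omega_{B'}$ by
$$
2^{-\lambda}\Big(\operatorname{tr}\big[(\sigma^{-1/4}\omega\sigma^{-1/4})^2\big]\Big)^{1/2}\le2^{-\lambda/2}.
$$
Hashing $B'$ cannot increase this distance. By continuity of the conditional entropy [20], the loss of deficit in (ii) is at most $C\ell\,2^{-\lambda/2}$.

For (i), a channel and its conjugate map the maximally entangled input to an output whose maximally entangled fraction is at least $d_{\rm in}/(d_{\rm out}d_{\rm env})$ [13]. For $\mathcal E$ this is $1/k$, whereas $\pi$ has fraction $1/k^2$. Data processing gives a deficit of at least $(\log k-2)/k$ for each of the $ku$ pairs. Discarding $2\lambda$ qubits lowers the deficit by at most $4\lambda$, so
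$$
a_j\ge u(\log k-2-4c_1n).
$$
Choose $\log k=4c_1n+3$, and let $u$ be a sufficiently large multiple of $\lceil G\rceil$. ∎

## IV. Hamiltonians as Holevo Information

We next make the Holevo information depend almost linearly on a small part of the input. Shor's extension already produces linear terms for a single channel [2]. Here the linear term is an arbitrary interaction between the channels.

**Proposition 2.** *Fix $n\ge2$ and $f$. There is a constant $C$ with the following property. Let $G$ be a positive integer, and let $K$ be a Hermitian contraction on $F=F_1\cdots F_n$, where $\dim F_i=f$. Then there are a number $\kappa$ and channels $\Lambda_i:F_iT_i\to S_i$, with $\log\dim S\le CG$, such that:*

*(a) every ensemble whose average state has marginal $\bar\rho$ on $F$ satisfies*
$$
I(X:S)\le\kappa+G\operatorname{tr}K\bar\rho+H(\bar\rho)+2^{-G};
$$

*(b) for every state $\rho$ on $F$, some ensemble of the form $\{\rho\otimes\gamma_x\}$ satisfies*
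$$
I(X:S)\ge\kappa+G\operatorname{tr}K\rho .
$$

*If $n=2$ and $K$ is invariant under the swap, we may take $\Lambda_1=\Lambda_2$.*

*Proof.* Party $i$ will measure part of its input, publish the outcome $Y_i$, and prepare a second output $B_i$ depending on that outcome. As in Ref. [2], it then measures a further input register and applies to $B_i$ the Weyl unitary named by the result. We set $S_i=Y_iB_i$. Any unused part of $B_i$ is maximally mixed, and all POVMs below are completed by an outcome on which nothing is done.

Write $\mathsf d(B|Y)$ for the average deficit of $B$ given $Y$. Uniformly random Weyl labels on a fixed input give $I(X:S)=\mathsf d(B|Y)$. Conversely, $I(X:S)-I(X:Y)$ is at most any affine upper bound on $\mathsf d(B|Y)$, evaluated at the average input.

*The symmetric two-party case.* By (6),
$$
K+c_0=\sum_{j=1}^J(P_j\otimes P_j'+P_j'\otimes P_j),\qquad0\le P_j,P_j'\le1,
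$$
with $J$ bounded in terms of $f$. Use Lemma 1 with parameter $4J^2G$, and put $\epsilon_j=\sqrt{G/a_j}\le1/(2J)$.

Each party measures $F_i$ with the POVM elements $\epsilon_jP_j$ and $\epsilon_jP_j'$. On these outcomes it applies $\Gamma_j^+$ and $\Gamma_j^-$, respectively, each to its own auxiliary input register. By Lemma 1,
$$
\mathsf d(B|Y)\le G\operatorname{tr}(K+c_0)\rho_F+2^{-G}.
$$
Placing a deficit-maximizing state on every pair of opposite registers gives at least $G\operatorname{tr}(K+c_0)\rho_F$. Since $I(X:Y)\le H(\bar\rho)$, both claims follow.

*The general case.* Write $K+c_0=\sum_{a=1}^JP_1^a\otimes\cdots\otimes P_n^a$ with $0\le P_i^a\le1$, and put $\ell=(2J)^nG$. For each $i\ge2$, parties $1$ and $i$ hold the two ends of an input link $Z_i$. Each end consists of $J$ words of $\ell$ qubits and one extra qubit. Let $\Psi$ be the product of the maximally entangled states on all links. For an input $\rho$, put $x=1-\operatorname{tr}\Psi\rho$.

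We test the links with an expander, as in Ref. [21]. On one link, set
$$
\Theta=(2+M)\otimes(\sigma_x\otimes\sigma_x+\sigma_z\otimes\sigma_z),
$$
where $M$ from (5) acts on the words and the Pauli matrices act on the extra qubits. The maximally entangled state has eigenvalue $6$, and all other eigenvalues are at most $5$. By (6),
$$
\Theta+c_0'=\sum_{j=1}^{J'}E_j\otimes E_j',\qquad0\le E_j,E_j'\le1,
$$
with $J'$ absolute. Moreover, tracing the extra qubit out of any $E_j$ or $E_j'$ leaves a multiple of the identity.

Let $G'$ be a large multiple of $G$. Use Lemma 1 with parameter $4(nJ')^2G'$ and indices $(i,j)$, and put $\epsilon_{ij}=\sqrt{4G'/a_{ij}}$. Each party tosses a fair coin, which it includes in $Y_i$.

- On heads, it measures $F_i$ with the elements $P_i^a/J$. On outcome $a$, party $i\ge2$ measures its $a$th word in the computational basis and places the result in $B_i$. Party $1$ measures its $a$th word on every link and places their bitwise sum in $B_1$.
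- On tails, party $1$ measures with the elements $\epsilon_{ij}E_j$, acting on its end of $Z_i$, and applies $\Gamma_{ij}^+$ on outcome $(i,j)$. Party $i\ge2$ measures with the elements $\epsilon_{ij}E_j'$ and applies $\Gamma_{ij}^-$. Each of these channels has its own auxiliary input.

We split $\mathsf d(B|Y)$ into the deficit of the words given $Y$, and that of the remaining outputs given $Y$ and the words. At most one matched pair of channels is applied, since every such pair involves party $1$. By Lemma 1, the second part is at most
$$
G'\sum_{i\ge2}\operatorname{tr}(\Theta_i+c_0')\rho+n2^{-G'}\le\kappa'-G'x+n2^{-G'},\tag{10}
$$
where $\kappa'=G'(n-1)(6+c_0')$. It is at least $\kappa'$ when the links are in the state $\Psi$ and the auxiliary inputs maximize the deficits.

For the words, suppose first that $x=0$. On any link with only one testing end, the extra qubit makes the test outcome independent of the words. Hence, given $Y$, the output words are independent and uniform, unless all parties obtain heads and the same $a$. In that case they are uniform subject to summing to zero. This event has probability $(2J)^{-n}\operatorname{tr}(K+c_0)\rho_F$ for every input. So at $x=0$ the deficit of the words is exactly $G\operatorname{tr}(K+c_0)\rho_F$.

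For general $x$ we use an elementary bound. If $p$ is a distribution on $2^b$ points and $p_0$ is uniform on a subset, then
$$
H(p)\ge H(p_0)-(b+3)\|\sqrt p-\sqrt{p_0}\|_2^2 .\tag{11}
$$
To see this, sum the inequality $z\ln z-z+1\le(2+\max\{0,\ln z\})(\sqrt z-1)^2$ with weights $p_0$ over that subset, at $z=p/p_0\le2^b$. Off the subset, use $p\,(\log p+H(p_0))\le bp$.

Compare $\rho$ with its normalized projection onto $\Psi$, or with any input having $x=0$ if that projection vanishes. The two laws of $Y$ and the words have squared distance at most $2x$ in the metric of (11). Giving the second law the $Y$-marginal of the first at most doubles the distance. Applying (11) for each value of $Y$, the deficit of the words is at most
$$
G\operatorname{tr}(K+c_0)\rho_F+8(n\ell+3)x.\tag{12}
$$

Finally, with $\bar x$ the ensemble average of $x$, Eq. (4) gives
$$
I(X:Y)\le H(\bar\rho)+H(\bar\rho_Z)\le H(\bar\rho)+CG\bar x+2^{-G-1}.
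$$
For $G'/G$ large enough, the negative term in (10) absorbs all other multiples of $\bar x$. This proves (a) and (b) with $\kappa=\kappa'+Gc_0$. ∎

## V. A Universal Limit on the Fidelity

We now turn to arbitrary channels. The following lemma shows that a Hamiltonian acting only on the additional registers cannot strongly favor $\psi$ over a state with the same small marginals.

**Lemma 3.** *Let $w\ge2$, and let a state $\rho'$ have the same marginals as $\psi$ on all sets of $w-1$ parties. Let $\Pi=\bigotimes_i\Pi_i$, where $\Pi_i$ is a projector on $Q_iF_i$. Let $K$ be a Hermitian contraction on $F$ with $\Pi K\Pi\ge0$. Suppose that a unit vector $\phi=\Pi\phi$ satisfies*
$$
\langle\phi|K|\phi\rangle\le\Delta,\qquad\phi=\psi\otimes\xi+\phi_\perp,\qquad\xi=\langle\psi|\phi\rangle,\qquad\|\phi_\perp\|^2\le\eta\le1.
$$
*Define $e(\rho)=\operatorname{tr}[\Pi K\Pi(\rho\otimes|\xi\rangle\langle\xi|)]$. Then*
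$$
\operatorname{tr}[(1-\Pi)(\rho'\otimes|\xi\rangle\langle\xi|)]\le n\eta,\qquad e(\rho')\le C\big(\Delta+\eta^{w/(w+1)}\big).\tag{13}
$$
*The constant depends only on $\psi$ and $\rho'$. It is absolute for $\psi=\Phi_R$, $\rho'=\pi$ and $w=2$.*

*Proof.* Let $\psi_i$ be the marginals of $\psi$, and put $W_i=\operatorname{tr}_{Q_i}[\psi_i(1-\Pi_i)]$. These operators commute and lie between $0$ and $1$. Since $\Pi_i\phi=\phi$,
$$
\langle\xi|W_i|\xi\rangle=\|(1-\Pi_i)\phi_\perp\|^2\le\eta .
$$
As $1-\Pi\le\sum_i(1-\Pi_i)$, the first bound in (13) follows, for $\rho'$ as well as for $\psi$.

Put $v=K\xi$ and $\beta(\rho,\zeta)=\operatorname{tr}[\rho\,\langle v|\Pi|\zeta\rangle]$, where the inner bracket is taken over $F$. For $\rho\in\{\psi,\rho'\}$ we have
$$
\big|e(\rho)-2\operatorname{Re}\beta(\rho,\xi)+\langle v|\xi\rangle\big|\le n\eta,\qquad\beta(\rho,v)\le2e(\rho)+2n\eta .\tag{14}
$$
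Indeed, let $z=\varphi\otimes\xi$ for an eigenvector $\varphi$ of $\rho$, and let $y=z-\Pi z$. Then
$$
\langle z|\Pi K\Pi|z\rangle=2\operatorname{Re}\langle Kz|\Pi z\rangle-\langle z|K|z\rangle+\langle y|K|y\rangle .
$$
Since $0\le\Pi K\Pi\le1$, we also have $\|\Pi Kz\|\le\langle z|\Pi K\Pi|z\rangle^{1/2}+\|y\|$. Averaging over $\varphi$ gives (14). Writing $\psi\otimes\xi=\phi-\phi_\perp$ gives, in addition,
$$
e(\psi)\le2\Delta+2\eta,\qquad\langle v|\xi\rangle\le\Delta+\eta .
$$

*General states.* Put $t=\eta^{1/(2w+2)}$ and $\epsilon=\eta^{w/(w+1)}$. Split $\xi=\xi_0+\xi_1$, where $\xi_0$ is the projection onto the joint spectral subspace on which every $W_i\le t^2$. Then $\|\xi_1\|^2\le n\eta/t^2=n\epsilon$. With $e_*=e(\rho')+e(\psi)+\eta$, Cauchy–Schwarz and (14) yield
$$
|\beta(\rho'-\psi,\xi_1)|\le C\sqrt{e_*\epsilon}.
$$

For $\xi_0$, expand $\Pi=\sum_{\mathcal J}(-1)^{|\mathcal J|}\Pi_{\mathcal J}^\perp$, where $\Pi_{\mathcal J}^\perp=\prod_{i\in\mathcal J}(1-\Pi_i)$. Terms with $|\mathcal J|<w$ cancel between $\rho'$ and $\psi$. Both states are at most $C\bigotimes_i\psi_i$, since they are supported on its support. For $|\mathcal J|\ge w$, Cauchy–Schwarz and $\|v\|\le1$ therefore give
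$$
\big|\operatorname{tr}[\rho\,\langle v|\Pi^\perp_{\mathcal J}|\xi_0\rangle]\big|\le C\Big\langle\xi_0\Big|\prod_{i\in\mathcal J}W_i\Big|\xi_0\Big\rangle^{1/2}\le Ct^{w-1}\sqrt\eta=C\epsilon .
$$
Subtracting the two instances of the first inequality in (14), we get $e_*\le C(\Delta+\epsilon+\sqrt{e_*\epsilon})$. This implies (13).

*Maximally entangled states.* Here we need a dimension-free argument. Put $\widetilde W_i=1-W_i$, so that $\beta(\pi,\zeta)=\langle v|\widetilde W_1\widetilde W_2|\zeta\rangle$. The map $L_i=\langle\psi|\Pi_i$ from $QF$ to $F$ satisfies $L_iL_i^*=\widetilde W_i$, and $L_i\phi=\xi$ gives $W_i\xi=L_i\phi_\perp$. Hence, for every vector $y$,
$$
|\langle y|W_i|\xi\rangle|\le\sqrt\eta\,\|\widetilde W_i^{1/2}y\| .
$$

For $a,b\in[0,1]$ we have $1-ab\le2(1-\min\{a,b\})$. By functional calculus, we can therefore write
$$
1-\widetilde W_1\widetilde W_2=h_1W_1+h_2W_2 .
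$$
Here $0\le h_i\le2$ is a function of $W_1,W_2$, supported where $\widetilde W_i$ is the smaller of $\widetilde W_1,\widetilde W_2$. In particular, $h_i^2\widetilde W_i\le4(\widetilde W_1\widetilde W_2)^{1/2}$. Taking $y=h_iv$ and using $\|v\|\le1$ gives
$$
|\langle v|(1-\widetilde W_1\widetilde W_2)|\xi\rangle|\le4\sqrt\eta\,\beta(\pi,v)^{1/4}.
$$
Inserting this into (14),
$$
e(\pi)\le\Delta+3\eta+8\sqrt\eta\,\big(2e(\pi)+4\eta\big)^{1/4}.
$$
Young's inequality gives $e(\pi)\le C(\Delta+\eta^{2/3})$. ∎

**Theorem 1.** *(a) There are absolute constants $c,\eta_0>0$ such that, for all $R\ge2$ and $0<\eta\le\eta_0$,*
$$
m(\Phi_R,\eta)\ge c\,\eta^{-2/3}\log(R/\eta).
$$

*(b) Let $w\ge2$, and suppose that some state $\rho'\ne\psi$ has the same marginals as $\psi$ on all sets of $w-1$ parties. Then there are $c,\eta_0>0$, depending on $\psi$, such that for $0<\eta\le\eta_0$,*
$$
m(\psi,\eta)\ge c\,\eta^{-w/(w+1)}\log(1/\eta).
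$$

*Proof.* In case (a), take $\rho'=\pi$ and $w=2$. Consider channels achieving fidelity $1-\eta$, and an optimal ensemble of pure inputs with outputs $\omega_x$. Define the following operators on $S$:
$$
\Omega_\perp=\operatorname{tr}_Q[(1-\psi)\Omega],\qquad\tau=\tfrac13\big(\Omega_S+\Omega_\perp/\eta+\pi\big),\qquad K_x=\log\frac{\omega_{x,S}+\pi}2-\log\tau .
$$
We have $\operatorname{tr}\tau\le1$, and the spectrum of $K_x$ lies in an interval of length $\mu=2m+3$. Every state $\omega_S$ satisfies
$$
\operatorname{tr}K_x\omega_S\le D(\omega_S\|\tau),\tag{15}
$$
and for $\omega_S=\omega_{x,S}$ the two sides differ by at most $1$.

Let $\lambda_x$ be the maximum of $\operatorname{tr}K_x\omega_S$ over all outputs. Since $\Omega_S\le3\tau$, Eqs. (2) and (15) give $\lambda_x\le\chi+\log3$. On the other hand, by (3),
$$
\mathbb E_x\operatorname{tr}K_x\omega_x\ge I(X:S)-1\ge\chi-2H(\Omega_Q)-1 .
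$$
By (4), the nonnegative numbers $\chi+\log3-\operatorname{tr}K_x\omega_x$ thus have mean at most $s=7+2\eta\log\dim Q$. By Markov's inequality, we can fix a signal $x$ for which this number is at most $3s$ and whose infidelity with $\psi$ is at most $3\eta$.

Let $\Pi_i$ project onto the range of a Stinespring isometry of $\mathcal N_i$, and let $F_i$ consist of $S_i$ and the environment. Apply Lemma 3 to the dilated signal, with $K=(\lambda_x-K_x)/\mu$, $\Delta=3s/\mu$, and $3\eta$ in place of $\eta$.

Diagonalize $\rho'=\sum_yp_y\varphi_y$, using a Bell basis in case (a). The vectors $\sqrt{p_y}\,\Pi(\varphi_y\otimes\xi)$ lie in the range of the dilated channel, and their squared norms sum to $1-O(\eta)$. After normalization they define an admissible ensemble, with Holevo information $I'$ and average output $\omega'$. By (13),
$$
\operatorname{tr}K_x\omega'\ge\chi-Cs-C\mu\,\eta^{w/(w+1)}.\tag{16}
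$$
Also by (13), the joint state of $y$ and $Q$ is within $O(\sqrt\eta)$ of that of the ensemble $\{p_y,\varphi_y\}$. For small $\eta$, therefore, $\operatorname{tr}(1-\psi)\omega'\ge c$. In case (a), a Bell measurement and Fano's inequality also give $I'\ge\log R-1$.

Measure $\{1-\psi,\psi\}$ on $\omega'$, and let $\omega'_\perp,\omega'_\parallel$ be the subnormalized states left on $S$. The corresponding states for $\Omega$ are at most $3\eta\tau$ and $3\tau$. Data processing, operator monotonicity of the logarithm and (15) give
$$
\begin{aligned}
D(\omega'\|\Omega)&\ge D(\omega'_\perp\|3\eta\tau)+D(\omega'_\parallel\|3\tau)\\
&\ge c\log(1/\eta)+D(\omega'_S\|6\tau)\\
&\ge c\log(1/\eta)+\operatorname{tr}K_x\omega'-\log6 .
\end{aligned}
$$
Combining this with (2) and (16), the capacity cancels:
$$
I'+c\log(1/\eta)\le C(1+\eta\log\dim Q)+C(2m+3)\,\eta^{w/(w+1)}.
$$
For small $\eta$, the first term on the right is absorbed by the left side. Both claims follow. ∎

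## VI. Attainability of the Limit

To meet this bound, we let each channel have a noiseless mode and a weakly monitored mode. A Hamiltonian on the monitoring registers couples the two.

**Theorem 2.** *(a) There are absolute constants $C,\eta_0>0$ such that, for all $R\ge2$ and $0<\eta\le\eta_0$,*
$$
m(\Phi_R,\eta)\le C\,\eta^{-2/3}\log(R/\eta).
$$
*This bound is attained with $\mathcal N_1=\mathcal N_2$.*

*(b) Suppose that $\psi$ is the unique ground state of a sum of terms, each acting on at most $w\ge1$ parties. Then there are $C,\eta_0>0$, depending on $\psi$, such that for $0<\eta\le\eta_0$,*
$$
m(\psi,\eta)\le C\,\eta^{-w/(w+1)}\log(1/\eta).
$$

*Proof.* In case (b), shift and rescale the negative of the Hamiltonian to obtain a Hermitian $M$ with $M\psi=\psi$ and $\|M-\psi\|\le1-\gamma$, where $\gamma>0$. Expand
$$
M=\sum_{\mathbf j}c_{\mathbf j}\,U_{j_1}\otimes\cdots\otimes U_{j_n}.
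$$
Each party has a list of unitaries $U_0=1,U_1,\dots,U_q$, and each $\mathbf j$ in the sum has at most $w$ nonzero entries. In case (a), use (5), with $w=2$, $\gamma=1/2$ and the same list for both parties. All constants below are then absolute.

Let $t>0$ satisfy $qt^2\le1/2$. Put $\alpha_0=\sqrt{1-qt^2}$, and $\alpha_j=t$ for $j\ge1$. Let $F_i$ have the basis $|{*}\rangle,|0\rangle,\dots,|q\rangle$. On $A_i=Q_i\otimes\mathbb C^2$, define the isometry
$$
V_i|\varphi\rangle|\mathrm{off}\rangle=|\varphi\rangle|{*}\rangle,\qquad V_i|\varphi\rangle|\mathrm{on}\rangle=\sum_{j=0}^q\alpha_jU_j|\varphi\rangle|j\rangle ,
$$
and let $V=\bigotimes_iV_i$. On $F$, write $|o\rangle=|{*}\cdots{*}\rangle$ and set
$$
|\nu\rangle=t^w\sum_{\mathbf j}\frac{\bar c_{\mathbf j}}{\alpha_{j_1}\cdots\alpha_{j_n}}|\mathbf j\rangle,\qquad K_0=|o\rangle\langle o|+|o\rangle\langle\nu|+|\nu\rangle\langle o| .
$$
The restriction on $\mathbf j$ ensures that $1\le\|K_0\|\le C$, uniformly in $t$.

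The compression $V^*K_0V$ vanishes on the sectors in which some parties are on and some are off. On the all-off and all-on sectors it equals
$$
\begin{pmatrix}1&t^wM\\ t^wM&0\end{pmatrix}.
$$
Its eigenvalues there are $\frac12\big(1\pm\sqrt{1+4t^{2w}z^2}\big)$, where $z$ runs over the eigenvalues of $M$. The largest eigenvalue is therefore simple, with a gap of at least $\gamma t^{2w}/\sqrt5$. Its normalized eigenvector is
$$
\theta\propto\psi\otimes\big(|\mathrm{off}\cdots\mathrm{off}\rangle+b\,|\mathrm{on}\cdots\mathrm{on}\rangle\big),\qquad0<b\le t^w .
$$
Only the all-on component is disturbed, and it is disturbed with probability at most $nqt^2$. Hence $V\theta$ has infidelity with $\psi$ at most
$$
\epsilon:=nq\,t^{2w+2}.
$$
Choose $t$ so that $\epsilon=\eta/4$. For $K=K_0/\|K_0\|$, the operator $V^*KV$ then has a top eigenvalue $\lambda$ with gap $g\ge c\,\eta^{w/(w+1)}$.

Let $\mathcal N_i$ apply $V_i$, output $Q_i$, and feed $F_i$ into the channel $\Lambda_i$ of Proposition 2. In case (a), $K$ is invariant under the swap, so the two channels can be identical. Proposition 2(b), applied to the input $\theta$, gives $\chi\ge\kappa+G\lambda$.

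Now take an optimal ensemble. Let $\bar\rho_A$ be its average state on $A$, and put $x=1-\langle\theta|\bar\rho_A|\theta\rangle$. Every positive operator $P$ satisfies $P\le2\theta P\theta+2(1-\theta)P(1-\theta)$. Applying this to $P=V^*(1-\psi)V$ gives
$$
1-\langle\psi|\Omega_Q|\psi\rangle\le2(\epsilon+x).\tag{17}
$$
By Eq. (3), Proposition 2(a) and the Araki–Lieb inequality $H(\bar\rho_F)\le H(\bar\rho_A)+H(\Omega_Q)$,
$$
\chi\le\kappa+G(\lambda-gx)+H(\bar\rho_A)+3H(\Omega_Q)+2^{-G}.
$$

Put $L=\log(\dim A/\epsilon)$ and $G=\lceil22L/g\rceil$, so that $2^{-G}\le\epsilon$. Comparing the two bounds on $\chi$, and using (4) and (17), we obtain
$$
22Lx\le Ggx\le7Lx+15L\epsilon .
$$
Thus $x\le\epsilon$, and the infidelity in (17) is at most $\eta$. The additional outputs comprise at most $CG$ qubits, which is the claimed bound. ∎

The two theorems prove (1). They also agree on several multipartite families.

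**Corollary.** *Fix an entangled pure state $\psi$. As $\eta\to0$,*
$$
m(\psi,\eta)=\Theta\big(\eta^{-w/(w+1)}\log(1/\eta)\big)
$$
*in each of the following cases:*

1. *$\psi$ is the unique ground state of a two-body Hamiltonian, and $w=2$. This includes every bipartite entangled pure state.*
2. *$\psi$ is a qubit stabilizer state, and $w$ is the least number such that stabilizers acting on at most $w$ parties generate its stabilizer group. For the $n$-party GHZ state, $w=n$.*

*Every entangled pure state of $n$ parties obeys the lower bound with $w=2$ and the upper bound with $w=n$.*

*Proof.* For the lower bound with $w=2$, take $\rho'=\bigotimes_i\psi_i$. For the upper bound with $w=n$, take the Hamiltonian $-\psi$. Case 1 follows from the former and Theorem 2(b).

In case 2, entanglement implies $w\ge2$, and minus the sum of the generators is a suitable Hamiltonian. The stabilizers acting on fewer than $w$ parties generate a proper subgroup. The maximally mixed state on its code space differs from $\psi$ and has the same marginals on $w-1$ parties. ∎

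For comparison, the direct-sum mechanism of Ref. [7] is optimal, up to a constant factor, for classical correlations.

**Proposition 4.** *As $\eta\to0$, the least $m$ for which a two-qubit marginal $\Omega_{Q_1Q_2}$ can be within trace distance $\eta$ of $\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ is $\Theta(\log(1/\eta))$.*

*Proof.* Take the Weyl extensions of a pair from Lemma 1, and form $\mathcal N_1=\Gamma^+\oplus\Gamma^-$ and $\mathcal N_2=\Gamma^-\oplus\Gamma^+$. Let $Q_i$ hold the label of the summand. The blocks $00$ and $11$ have the same capacity, at least $G$, while the other two have capacity at most $1$. Block weights in the barycenter are proportional to $2^\chi$ [8,7], so the error is at most $2^{1-G}$.

Conversely, the product of the two marginals of $\Omega$ is an output of $\mathcal N_1\otimes\mathcal N_2$. For small $\eta$, its two bits disagree with probability at least $1/4$. By (2) and data processing, $\frac14\log(1/\eta)-1\le\chi\le m+2$. ∎

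## VII. Discussion

We have found a quantitative law that every Holevo barycenter of a product channel obeys, and shown that it is tight up to constants for bipartite pure states and for stabilizer states. Classical correlation in the barycenter can be exponentially accurate in the output size, whereas pure entanglement can only be polynomially accurate.

The exponent has a simple origin in the construction. A $w$-body term is read with amplitude $t^w$, and the optimal input occupies the monitored mode with amplitude of the same order. The gap is then of order $t^{2w}$, while the disturbance is of order $t^{2w+2}$. Lemma 3 shows that no other arrangement improves this relation when $\psi$ is not determined by its marginals on $w-1$ parties.

Some questions remain open. A pure state can be determined by its $w$-party marginals without being the unique ground state of a $w$-body Hamiltonian [22]. For such states our two exponents need not agree, and we do not know the correct one. We have not determined leading constants or treated general mixed targets. Finally, our channels are random and have large inputs, and it would be interesting to attain (1) with explicit channels.
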